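# The Global Barzilai and Borwein Method with Unbounded Memory for $C^2$ Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raydan's global Barzilai and Borwein method compares each trial value with the largest of the last $M+1$ function values. We ask whether this memory has to be bounded at all. Assume that the objective is $C^2$, that its initial level set is bounded, and that the upper safeguard on the curvature estimate exceeds the Hessian eigenvalues at the stationary points in that set. We prove that the memory may then vary arbitrarily, provided that every value is eventually forgotten: the gradients are square summable, and the iterates converge if the objective is analytic. If the memory also tends to infinity, or is a sufficiently large constant, the method backtracks only finitely many times. The stationary points may be singular and nonisolated, and convexity is not assumed. Two counterexamples show that, with unbounded memory, the gradients need not tend to zero if the gradient is merely Lipschitz, or if other bounded steplengths are used.

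**Key words.** unconstrained optimization, Barzilai and Borwein method, nonmonotone line search, unbounded memory, singular Hessian

**AMS subject classifications.** 65K05, 90C06, 90C30

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a function to be minimized, and write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. The method of Barzilai and Borwein [2] is the iteration $x_{k+1}=x_k-\lambda_kg_k$ with $\lambda_k=1/\alpha_k$, where

$$\alpha_{k+1}=\frac{s_k^T(g_{k+1}-g_k)}{s_k^Ts_k},\qquad s_k=x_{k+1}-x_k. \tag{1}$$

It converges for strictly convex quadratics [11], but it can cycle for other strongly convex functions [3]. In the global Barzilai and Borwein (GBB) algorithm, Raydan [12] safeguards $\alpha_k$ and then shortens the step until

$$f_{k+1}\le R_k-\gamma\lambda_k\|g_k\|^2. \tag{2}$$

The reference value is that of Grippo, Lampariello, and Lucidi [9],

$$R_k=\max_{0\le j\le m(k)}f_{k-j}, \tag{3}$$

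with $m(k)=\min(k,M)$.

Raydan proves that $\lim\|g_k\|=0$, and contrasts this with the conclusion $\liminf\|g_k\|=0$ available for conjugate gradient methods. His paper ends with two experimental observations. Line searches cease near the solution, and the choice of $M$ is delicate when the Hessian there is singular or very ill-conditioned. In his singular example, more memory is better.

The first observation has been explained for positive definite Hessians. Dai and Liao [6] proved local R-linear convergence in that case, which gives eventual acceptance of the steps when $M$ is large enough for the problem at hand. Yang and Yuan [14] recently found the sharp local rate. These arguments rest on a local contraction and do not apply at singular points.

Since the required $M$ is not known in advance, it is natural to let $m(k)$ grow. However, the proofs of $\lim\|g_k\|=0$ in [5], [9], [12] pass from the iterates that attain the maximum (3) to the others by an induction whose length is bounded in terms of $M$. Rules with longer memory come with weaker conclusions. Zhang and Hager [16] obtain the full limit when their averaging parameter stays away from one, and only the lower limit otherwise. Grapiglia and Sachs [8] allow nonsummable relaxations of the Armijo condition and bound the smallest gradient encountered. For recent results on convergence of the iterates under the standard nonmonotone rules, see [10], [17].

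Our purpose is to show that, for $C^2$ functions and under assumptions (A1) and (A2) below, the steplength (1) makes the bound on the memory unnecessary. The reason is that, wherever the gradient is small, the iteration decreases a quantity that differs from $f_k$ by $O(\|g_k\|^2)$, whatever the reference values are. The line search only has to bring the iterates into that region.

Section 2 states the algorithm and proves global convergence. Section 3 shows that a long enough memory makes the number of line searches finite, with no nondegeneracy assumption. Section 4 contains the counterexamples, and section 5 some final comments.

## 2. Globalization strategy

We leave the reference value free, since only one property of it will matter.

**GBB algorithm with general reference values.** Fix $x_0$, $\alpha_0$, $\gamma\in(0,1)$, $0<\sigma_1<\sigma_2<1$, and $0<\epsilon<1$. For $k=0,1,\dots$:

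*Step 1:* Stop if $g_k=0$. Otherwise choose $R_k\ge f_k$.

*Step 2:* If $\epsilon<\alpha_k<1/\epsilon$, put $\lambda=1/\alpha_k$. Otherwise put $\lambda=1/\delta_k$ for some $\delta_k\in[\epsilon,1/\epsilon]$.

*Step 3:* While $f(x_k-\lambda g_k)>R_k-\gamma\lambda\|g_k\|^2$, multiply $\lambda$ by some $\sigma\in[\sigma_1,\sigma_2]$.

*Step 4:* Put $\lambda_k=\lambda$ and $x_{k+1}=x_k-\lambda_kg_k$, and compute $\alpha_{k+1}$ from (1).

As in [12], an iteration *needs a line search* if $\lambda$ is reduced at least once. We consider only runs that do not stop, and we make the following assumptions.

**(A1)** $f\in C^2(\mathbb R^n)$, $R_k\le\bar R$ for all $k$, and $\Omega=\{x:f(x)\le\bar R\}$ is bounded.

**(A2)** At every stationary point in $\Omega$, all eigenvalues of $\nabla^2f$ are less than $1/\epsilon$.

We call the reference values *forgetful* if

$$\limsup_{k\to\infty}R_k\le\limsup_{k\to\infty}f_k. \tag{4}$$

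*Remarks.* (1) The experiments in [12] use $\epsilon=10^{-10}$ and $\delta_k\in[1,10^5]$. Assumption (A2) then asks for eigenvalues below $10^{10}$. Its only role is to keep Step 2 from discarding large curvature estimates near stationary points.

(2) For the rule (3) with arbitrary integers $0\le m(k)\le k$, we can take $\bar R=f_0$. Condition (4) holds whenever $k-m(k)\to\infty$, and $m(k)$ may be chosen adaptively.

(3) The averages of [16] satisfy $R_0=f_0$ and $R_{k+1}=R_k-(R_k-f_{k+1})/Q_{k+1}$ with $1\le Q_{k+1}\le k+2$. They decrease and are bounded below, so $\sum(R_k-f_{k+1})/(k+2)<\infty$. Hence $\liminf(R_k-f_{k+1})=0$, and (4) holds. This includes the mean of all past values. The rule $R_k=\min(f_0,f_k+\nu_k)$ is also forgetful whenever $0\le\nu_k\to0$.

(4) All iterates lie in $\Omega$. Put $b=1/\epsilon$, and let $B$ be a closed ball containing $x-\lambda\nabla f(x)$ for all $x\in\Omega$ and $0\le\lambda\le b$. Let $L\ge1$ bound $\|\nabla^2f\|$ on $B$. Step 3 accepts any trial value $\lambda\le2(1-\gamma)/L$. Therefore

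$$a\le\lambda_k\le b,\qquad \|g_{k+1}\|\le K\|g_k\|, \tag{5}$$

where $a=\min\{\epsilon,2\sigma_1(1-\gamma)/L\}$ and $K=1+bL$.

Write $G_k=\|g_k\|^2$ and $H_k=\nabla^2f(x_k)$. For a continuous function $\varphi(t)$ on $[-L,L]$, put

$$\langle\varphi\rangle_k=g_k^T\varphi(H_k)g_k .$$

This expression is linear and monotone in $\varphi$, and $\langle1\rangle_k=G_k$. The symbol $o(G_k)$ denotes a quantity bounded in absolute value by $\omega(\|g_k\|)G_k$, where $\omega(s)\to0$ as $s\to0$. The function $\omega$ may depend on $f$, $\bar R$, the fixed parameters, and $\varphi$, but not on $k$ or on the choices made during the run. By (5), $o(G_{k+1})$ is also $o(G_k)$.

**Lemma 2.1.** *Assume (A1) and (A2). For each continuous $\varphi$,*

$$f_{k+1}-f_k=\langle-\lambda_k+\tfrac12\lambda_k^2t\rangle_k+o(G_k), \tag{6}$$

$$\langle\varphi\rangle_{k+1}=\langle(1-\lambda_kt)^2\varphi\rangle_k+o(G_k), \tag{7}$$

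$$\langle1-\lambda_{k+1}t\rangle_k+o(G_k)\ge0. \tag{8}$$

*Proof.* The Hessian is uniformly continuous on $B$. So is $\varphi(\nabla^2f)$, by polynomial approximation of $\varphi$. Since $\|s_k\|\le b\|g_k\|$, Taylor's formula gives (6) and

$$g_{k+1}=(I-\lambda_kH_k)g_k+o(\|g_k\|).$$

This yields (7), and also $\alpha_{k+1}G_k=\langle t\rangle_k+o(G_k)$.

By (A2) and the compactness of $\Omega$, the largest eigenvalue of $H_k$ stays a fixed distance below $1/\epsilon$ when $\|g_k\|$ is small. Hence $\alpha_{k+1}<1/\epsilon$ for small $\|g_k\|$. If $\alpha_{k+1}>\epsilon$, then $\lambda_{k+1}\le1/\alpha_{k+1}$. If $\alpha_{k+1}\le\epsilon$, we use $\lambda_{k+1}\le1/\epsilon$. In both cases $\lambda_{k+1}\alpha_{k+1}\le1$, and (8) follows. □

Apart from (5), inequality (8) is the only property of the steplength rule that we use. We measure the part of the gradient in directions of small or negative curvature by

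$$P_k=\langle p\rangle_k,\qquad p(t)=\min\{1,\max\{0,1-t/\epsilon\}\}.$$

The next lemma shows that this part controls the rest. Its decreasing weight $w$ plays the role of the induction over eigenvalues in the quadratic proofs [6], [11].

**Lemma 2.2.** *Assume (A1) and (A2). There are constants $c_1,C_1>0$ depending only on $\epsilon,\gamma,\sigma_1,L$, a constant $r_1>0$ independent of the run, and numbers $E_k$ with $c_1G_k\le E_k\le C_1G_k$, such that*

$$E_{k+1}-E_k\le C_1P_k-c_1G_k\qquad\text{whenever }\|g_k\|\le r_1. \tag{9}$$

*Proof.* Put $\eta=a\epsilon/4$ and choose $N$ with $K^4(2/3)^N\le\eta/8$. Define

$$w(t)=\left(\frac{\epsilon}{\max(t,\epsilon)}\right)^N,\qquad E_k=\eta\langle w\rangle_k+\langle w\rangle_{k+1},$$

and take $c_1=\eta w(L)/16$ and $C_1=6K^4$. The function $w$ is nonincreasing and $0<w\le1$, so the bounds on $E_k$ follow from (5).

Write $\lambda=\lambda_k$ and $\mu=\lambda_{k+1}$. Apply (7) to $w$ at index $k+1$, and then to $w$, $tw$, and $t^2w$ at index $k$. This gives $E_{k+1}-E_k=\langle D\rangle_k+o(G_k)$, where

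$$D(t)=w(t)\Big\{(1-\lambda t)^2\big[(1-\mu t)^2-1+\eta\big]-\eta\Big\}\le K^4w(t).$$

By (8), $E_{k+1}-E_k\le\langle S\rangle_k+o(G_k)$ with

$$S(t)=D(t)+\tfrac12\eta\,w(1/\mu)(1-\mu t).$$

We claim that $S\le C_1p-2c_1$ on $[-L,L]$. There are three cases.

* If $t<\epsilon/2$, then $p(t)\ge1/2$ and $S(t)\le2K^4\le C_1/2-2c_1$.
* If $\epsilon/2\le t\le3/(2\mu)$, then $1-(1-\mu t)^2\ge\mu t/2\ge\eta$, so $D(t)\le-\eta w(t)$. The second term of $S$ is at most $\eta w(t)/2$ for $t\le1/\mu$, and is negative for $t>1/\mu$. Thus $S(t)\le-\eta w(t)/2\le-2c_1$.
* If $t>3/(2\mu)$, then $w(t)\le(2/3)^Nw(1/\mu)$, because $1/\mu\ge\epsilon$. Thus $S(t)\le(\eta/8-\eta/4)w(1/\mu)\le-2c_1$, where we used $1/\mu<t\le L$.

This proves the claim. Choose $r_1$ so that the error term is at most $c_1G_k$ when $\|g_k\|\le r_1$. □

**Lemma 2.3.** *Assume (A1) and (A2). There are a constant $c>0$ depending only on $\epsilon,\gamma,\sigma_1,L$, a constant $r\in(0,r_1]$ independent of the run, and numbers $V_k$ such that*

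$$f_k-\tfrac b2G_k\le V_k\le f_k\qquad\text{for all }k, \tag{10}$$

$$V_{k+1}\le V_k-cG_k\qquad\text{whenever }\|g_k\|\le r. \tag{11}$$

*Proof.* Let $h(t)=1/\max(t,\epsilon)$ and $\Phi_k=f_k-\frac12\langle h\rangle_k$. By (6) and (7),

$$\Phi_{k+1}-\Phi_k=-\lambda_k\big\langle(1-\tfrac12\lambda_kt)(1-th)\big\rangle_k+o(G_k).$$

The factor $1-th(t)=\max(0,1-t/\epsilon)$ is at least $p(t)$. Where it is nonzero, $\lambda_kt\le1$. Hence

$$\Phi_{k+1}-\Phi_k\le-\tfrac a2P_k+o(G_k).$$

Put $\rho=\min(a,1/L)/(2C_1)$ and $V_k=\Phi_k+\rho E_k$. Then (10) follows from $1/L\le h\le b$ and $0\le\rho E_k\le G_k/(2L)$. By (9),

$$V_{k+1}-V_k\le-\rho c_1G_k+o(G_k)$$

when $\|g_k\|\le r_1$. Take $c=\rho c_1/2$ and $r$ small enough. □

A different Lyapunov function, for the unmodified method on strictly convex quadratics, was constructed by Yang and Yuan [15] from the two extreme spectral components. What we need here is the comparison (10) with $f$, which holds for Hessians of any rank and signature.

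**Theorem 2.4.** *Assume (A1), (A2), and (4). Then:*

(i) *$\sum_k\|g_k\|^2<\infty$, and $\{f_k\}$ converges;*

(ii) *$f$ does not have a local maximum at any limit point of $\{x_k\}$;*

(iii) *$\{x_k\}$ converges if $\Omega$ contains only finitely many stationary points, or if $f$ is real analytic.*

*In particular, under (A1) and (A2) these conclusions hold for the rule (3) whenever $k-m(k)\to\infty$.*

*Proof.* Put $d=\gamma ar^2\big/\big(1+bK^2/(2\gamma a)\big)$. We first show that one large gradient keeps all later function values a fixed distance below the reference level:

$$\|g_k\|>r\quad\Longrightarrow\quad f_l\le\sup_{i\ge k}R_i-d\quad\text{for all }l>k. \tag{12}$$

Let $R$ denote the supremum, and let $j$ be the last index in $[k,l-1]$ with $\|g_j\|>r$. By (10), (11), and (2),

$$f_l-\tfrac b2G_l\le V_l\le V_{j+1}\le f_{j+1}\le R-\gamma ar^2.$$

By (5) and (2), we also have $G_l\le K^2G_{l-1}\le K^2(R-f_l)/(\gamma a)$. Together these give $R-f_l\ge d$.

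If $\|g_k\|>r$ for infinitely many $k$, then (12) gives $\limsup f_l\le\limsup R_i-d$, contrary to (4). So the decrease in (11) holds for all large $k$. Since $V_k$ is bounded below, $\sum G_k<\infty$ and $V_k$ converges to some $f_*$. By (10), $f_k\to f_*$. This proves (i).

For large $k$ the sequence $V_k$ decreases strictly, so $f_k\ge V_k>f_*$. Every limit point has value $f_*$ and is thus a limit of points with larger values. This proves (ii).

Since $s_k\to0$ and $\{x_k\}$ is bounded, the set of limit points is compact and connected. It consists of stationary points, which settles the first case of (iii).

For analytic $f$ we apply the argument of Absil, Mahony, and Andrews [1] to $V_k$. The Łojasiewicz inequality and compactness provide $\theta\in(0,1)$ and $C>0$ such that $|f-f_*|^\theta\le C\|\nabla f\|$ near the set of limit points. For large $k$, the number $v_k=V_k-f_*$ lies in $(0,f_k-f_*]$. By concavity,

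$$v_k^{1-\theta}-v_{k+1}^{1-\theta}\ge(1-\theta)v_k^{-\theta}cG_k\ge\frac{(1-\theta)c}{C}\|g_k\|.$$

Therefore $\sum\|s_k\|\le b\sum\|g_k\|<\infty$. □

The proof also gives information for fixed memory. The usual telescoping argument (see [4], [5]) bounds the time needed to reach $\|g_k\|\le\tau$ once by a multiple of $(M+1)\tau^{-2}$. In our setting the memory enters additively, and we can count all iterations above the tolerance.

**Corollary 2.5.** *Assume (A1) and (A2) with $\bar R=f_0$, and use (3) with $m(k)=\min(k,M)$. The number of indices with $\|g_k\|>\tau$ is at most $C(M+1+\tau^{-2})$, where $C$ depends on $f,x_0,\epsilon,\gamma,\sigma_1$ but not on $M$ or $\tau$.*

*Proof.* Here $R_k$ is nonincreasing. By (12), $\|g_k\|>r$ implies $R_{k+M+1}\le R_k-d$. With $\Delta=f_0-\min f$, such indices are therefore covered by at most $\Delta/d$ intervals of $M+1$ integers. The remaining indices form at most $\Delta/d+1$ intervals. On each of these, (10) and (11) give $c\sum G_k\le\Delta+\frac b2\max_\Omega\|\nabla f\|^2$. The bound follows. □

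## 3. The number of line searches

We first show that directions of negative curvature eventually carry a negligible part of the gradient. Let $t_-=\max(0,-t)$.

**Lemma 3.1.** *Under the assumptions of Theorem 2.4, $\langle t_-\rangle_k/G_k\to0$.*

*Proof.* Suppose that the ratio is bounded away from zero along a subsequence, and that $x_k\to z$ along it. Then $z$ is stationary. Let $H=\nabla^2f(z)$, and let $\Pi$ be the orthogonal projector onto the sum of its negative eigenspaces. We have $t_-(H_k)\to t_-(H)\preceq L\Pi$ along the subsequence. So there is $\kappa>0$ with $\|\Pi g_k\|^2\ge\kappa G_k$ for its large indices.

Let $-\nu$ be the negative eigenvalue of $H$ closest to zero. Choose $A\ge2$ with $A\kappa>1+a\nu$, and put

$$Q=A\Pi-p(H),\qquad Z_k=g_k^TQg_k-\frac{a\nu}{C_1}E_k.$$

Then $Z_k\le AG_k$ for all $k$, and $Z_k>0$ for the large indices of the subsequence.

For $\lambda\in[a,b]$ we have

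$$(I-\lambda H)Q(I-\lambda H)-(1+a\nu)Q\succeq a\nu\,p(H). \tag{13}$$

To see this, consider an eigenvalue $t$ of $H$. If $t\le-\nu$, the corresponding eigenvalue of $Q$ is $A-1\ge1=p(t)$, and $(1-\lambda t)^2\ge1+2a\nu$. If $0\le t\le\epsilon$, it is $-p(t)$, and $(1-\lambda t)^2\le1$. If $t>\epsilon$, both sides vanish.

When $x_j$ is close enough to $z$, replacing $g_{j+1}$ by $(I-\lambda_jH)g_j$ in $g_{j+1}^TQg_{j+1}$, and $P_j$ by $g_j^Tp(H)g_j$, causes errors that are arbitrarily small multiples of $G_j$. Put $c_2=a\nu c_1/(2C_1)$. By (13), (9), and $E_j\ge0$, there is a ball $U$ with center $z$ and radius $\varrho>0$ such that

$$Z_{j+1}\ge(1+a\nu)Z_j+c_2G_j\qquad\text{whenever }x_j\in U.$$

Take $k$ in the subsequence with $Z_k>0$ and $\|x_k-z\|\le\varrho/2$. Since $Z_j\le AG_j\to0$, there is a first index $l>k$ with $x_l\notin U$. For $k\le j<l$,

$$c_2G_j\le Z_{j+1}\le(1+a\nu)^{-(l-1-j)}AG_l.$$

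Summing a geometric series gives

$$\varrho/2\le\|x_l-x_k\|\le b\sum_{j=k}^{l-1}\|g_j\|\le C\|g_l\|,$$

with $C$ independent of $k$. For large $k$ this contradicts Theorem 2.4(i). □

**Theorem 3.2.** *There is an integer $M_*$, depending only on $\epsilon,\gamma,\sigma_1,L$, with the following property. If (A1), (A2), and (4) hold, and $R_k\ge f_{k-M_*}$ for all large $k$, then only finitely many iterations need a line search.*

*In particular, under (A1) and (A2) this conclusion holds for the rule (3) in each of the following cases:*

(i) *$m(k)\to\infty$ and $k-m(k)\to\infty$;*

(ii) *$m(k)=\min(k,M)$ with $M\ge M_*$.*

*Proof.* Put $C_2=bK/(2c)$, choose an integer $q>3C_1C_2/c_1$, and let $M_*=q^2+q$.

On $[-L,L]$ we have $\big((1-\lambda_kt)^2-1\big)p(t)\le b(K+1)t_-$. Hence (7), Theorem 2.4(i), and Lemma 3.1 give

$$P_{k+1}\le P_k+\omega_kG_k,\qquad 0\le\omega_k\to0. \tag{14}$$

Let $k$ be so large that $R_k\ge f_{k-M_*}$, and that $\|g_i\|\le r$ and $\omega_i\le q^{-2}$ for all $i\ge k-M_*$. Suppose that the first trial value $\lambda\le b$ of iteration $k$ is rejected. Then

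$$f_{k-M_*}\le R_k<f(x_k-\lambda g_k)+\gamma\lambda G_k\le f_k+\tfrac12Lb^2G_k.$$

By (10) and (11), this implies

$$\sum_{i=k-M_*}^{k-1}G_i\le\frac{V_{k-M_*}-V_k}{c}\le C_2G_k. \tag{15}$$

Among the first $q^2$ indices of this sum there is one with $P_i\le G_i\le C_2G_k/q^2$. Summing (14) from that index and using (15), we obtain

$$P_l\le2C_2G_k/q^2\qquad\text{for }k-q\le l<k.$$

Among the last $q$ indices there is one, say $j$, with $G_j\le C_2G_k/q$. Lemma 2.2 now gives

$$c_1G_k\le E_k\le C_1G_j+C_1\sum_{l=j}^{k-1}P_l\le\frac{3C_1C_2}{q}G_k.$$

Since $G_k>0$, this contradicts the choice of $q$. □

The theorem concerns Step 3. Near a singular stationary point, Step 2 may continue to replace estimates $\alpha_k\le\epsilon$.

## 4. Counterexamples

Throughout this section $R_k$ is given by (3). Following [9], we use memories with

$$m(0)=0,\qquad 0\le m(k+1)\le m(k)+1, \tag{16}$$

so that $k-m(k)$ is nondecreasing.

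Suppose that a polygonal path $\{x_k\}$ turns through a right angle at every vertex, and that $\nabla f(x_k)=x_k-x_{k+1}$. Then (1) gives $\alpha_{k+1}=1$. If $f_{k+1}\le R_k-\|g_k\|^2$ for all $k$, the path is therefore the GBB run with $\alpha_0=1$, for every choice of the other parameters.

This already shows that (4) cannot be omitted. Start at $(0,-1)$ and then go repeatedly around the square $(0,0),(1,0),(1,1),(0,1)$. Prescribe the gradients as above, the value $1$ at the start, and the value $0$ at the four corners. A Hermite interpolant of these data, plus a high power of $\prod_{i=0}^4\|x-x_i\|^2$, is a polynomial with bounded level sets. With $m(k)=k$ the algorithm cycles on it, although (A1) and (A2) hold for small $\epsilon$.

Next we show that $C^2$ cannot be weakened to Lipschitz continuity of the gradient, however slowly the memory grows.

**Theorem 4.1.** *Let $m$ be any unbounded sequence satisfying (16). There are a function $f:\mathbb R^4\to\mathbb R$ with Lipschitz gradient and bounded level sets, and a point $x_0$, with the following property. For $\alpha_0=1$ and every choice of the other parameters, the GBB algorithm has $\alpha_k=\lambda_k=1$ for all $k$, and $\limsup\|g_k\|>0$.*

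*Proof.* We first construct distinct points $\zeta_0,\zeta_1,\dots$ in the plane, with values $F_i$. Let $z_j=2^{-j}$, and let $n_j\ge1$ be integers to be chosen later. Stage $j=0,1,\dots$ consists of the following points, in order.

| Part | Points | Range of $\ell$ | Value $F$ |
|---|---|---|---|
| I | $(0,\,z_j+\ell)$ | $z_j/2,\ z_j/4,\ \dots,\ 2^{-n_j}z_j$ | $2z_j^2+\ell^2$ |
| II | $(\ell,\,z_j)$ | $2^{-n_j}z_j,\ \dots,\ 1/2,\ 1$ | $2z_j^2-\ell^2$ |
| III | $(-\ell,\,z_j)$ | $1,\ 1/2,\ \dots,\ z_j$ | $2z_j^2-\ell^2$ |

Put $e_i=\zeta_{i+1}-\zeta_i$, so that $\|e_i\|\le2\ell_i$. We claim that, for an absolute constant $C$, any two of these points at distance $D$ satisfy

$$|F-F'|\le CD^2,\qquad\|e-e'\|\le CD,\qquad|e^T(\zeta-\zeta')|\le CD^2. \tag{17}$$

In the same stage we have $\ell,\ell'\le2D$, which gives (17). In stages $j<j'$ the second coordinates show that $z_j\le4D$. Let $u,u'$ be the first coordinates. If $u\ne u'$, then $|u|,|u'|\le2D$. Thus $\ell,\ell'\le4D$, and (17) follows, unless $u=u'$ and $|u|>z_j$. In that remaining case $e=e'$ is horizontal, $\zeta-\zeta'$ is vertical, and $|F-F'|\le2z_j^2$. This proves the claim.

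Now define data in $\mathbb R^4$ by

$$\begin{aligned}
x_{2i}&=(\zeta_i,\zeta_i), & g_{2i}&=-(e_i,0), & f_{2i}&=12F_i,\\
x_{2i+1}&=(\zeta_{i+1},\zeta_i), & g_{2i+1}&=-(0,e_i), & f_{2i+1}&=6(F_i+F_{i+1}).
\end{aligned}$$

The path has right angles, $g_k=x_k-x_{k+1}$, and $\|g_k\|=2$ occurs in every stage.

With a larger constant, the three bounds (17) also hold for the data $(x_k,g_k,f_k)$. This is immediate for the values, and for the gradients at two indices of equal parity. For the pair $x_{2i+1},x_{2i'}$ at distance $D$, we have $\|e_i\|\le\sqrt2D$, because $x_{2i'}$ lies on the diagonal. By (17), $\|e_{i'}\|\le\|e_i\|+CD$. So both gradients are $O(D)$, which suffices.

By Whitney's extension theorem [13, Chapter VI], bounded data satisfying

$$\|g_k-g_l\|\le C\|x_k-x_l\|,\qquad|f_k-f_l-g_l^T(x_k-x_l)|\le C\|x_k-x_l\|^2$$

are the values and gradients of a bounded function with Lipschitz gradient. (The data first extend by continuity to the closure of $\{x_k\}$.) Adding the squared distance to a ball that contains the path makes the level sets bounded.

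It remains to check that $f_{k+1}\le R_k-\|g_k\|^2$. Suppose first that $\zeta_{i+1}$ is not in a part III. The ratio $(F_i-F_{i+1})/\|e_i\|^2$ equals $3$ within parts I and II, $1$ between them, and $7/17$ between stages. It always exceeds $1/6$, so $f_{k+1}\le f_k-\|g_k\|^2$ for $k=2i,2i+1$.

For the steps into the points of part III of stage $j$, let $\zeta_{i_j}=(z_j/2,z_j)$ and $k_j=2i_j$. If $\zeta_{i+1}$ is such a point, then $F_i\le F_{i_j}$ and

$$F_{i_j}-F_{i+1}\ge\tfrac34\ell_{i+1}^2\ge\tfrac3{16}\|e_i\|^2.$$

Hence $f_{k+1}\le f_{k_j}-\|g_k\|^2$ for $k=2i,2i+1$. These iterations lie in $[k_j,k_j+4j+3]$, so it suffices that $f_{k_j}$ be remembered throughout that interval.

Choose the $n_j$ successively. Increasing $n_j$ by one increases $k_j$ by four. Since $m$ is unbounded, there are arbitrarily large $k'$ with $m(k')\ge4j+7$. We can therefore choose such a $k'$, and $n_j$, so that $k'-4j-7\le k_j\le k'-4j-4$. By (16), $k-m(k)\le k'-m(k')\le k_j$ for all $k\le k'$, as required. □

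Finally, Theorem 2.4 is not a property of the line search alone. In the next example, an oscillation in a direction of large curvature pushes the iterates uphill along a flat direction. Drift caused by such oscillations is familiar from gradient descent at the edge of stability [7].

**Theorem 4.2.** *There are a function $f\in C^2(\mathbb R^2)$ with bounded level sets, a memory satisfying (16) and $k-m(k)\to\infty$, and a gradient iteration with $1\le\lambda_k\le23$, such that (2) holds with $\gamma=1/4$ and $\limsup\|g_k\|>0$.*

*Proof.* Let $\chi$ be smooth, with $\chi(\xi)=1$ for $|\xi|\le9$ and $\chi(\xi)=0$ for $|\xi|\ge10$. Put $\xi=u/v^2$ and

$$f(u,v)=\tfrac12u^2-200v^4+v^{9/2}\chi(\xi)\sin(\xi+1/v)+\max(0,u^2+v^2-1)^3,$$

where the third term is zero for $v\le0$. Its derivatives of order $i\le2$ are $O(v^{9/2-2i})$ as $v\downarrow0$, uniformly in $u$. So $f$ is $C^2$, and the last term makes the level sets bounded.

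We work in the region $|\xi|\le22$, $0<v\le2v_0$, with $v_0$ small. There

$$f=v^4\big(\tfrac12\xi^2-200+O(\sqrt v)\big),\qquad f_u=v^2\big(\xi+O(\sqrt v)\big),$$

$$f_v=-v^{5/2}\big(\chi(\xi)\cos(\xi+1/v)+O(\sqrt v)\big).$$

Suppose that $0.99\le|\xi_k|\le21.01$. Choose a *target* $\xi^*$, opposite in sign to $\xi_k$, with $1\le|\xi^*|\le21$. Define $\lambda_k$ by requiring $u_{k+1}=\xi^*v_k^2$. Then

$$\lambda_k=1+|\xi^*|/|\xi_k|+O(\sqrt{v_k})\in[1,23]$$

and $v_{k+1}=v_k+O(v_k^{5/2})$. It follows that

$$\xi_{k+1}=\xi^*+O(\sqrt{v_k}),\qquad1/v_{k+1}=1/v_k+O(\sqrt{v_k}),$$

so the procedure can be repeated. Moreover,

$$\lambda_k\|g_k\|^2=v_k^4\big(|\xi_k|(|\xi_k|+|\xi^*|)+O(\sqrt{v_k})\big). \tag{18}$$

We use three kinds of targets.

* An *outward* target has $|\xi^*|\le8$ and $\cos(\xi^*+1/v_k)=1$. It makes the following step increase $v$ by at least $\frac12v^{5/2}$.
* An *inward* target has $|\xi^*|\le8$ and $\cos(\xi^*+1/v_k)=-1$. It makes the following step decrease $v$ by at least $\frac12v^{5/2}$, while keeping $v$ positive.
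* A target $\pm21$ produces a point with $f>0$, which we call a *peak*.

The first two kinds exist with either sign, because $8-1>2\pi$.

Start at the peak $(21v_0^2,v_0)$. After each peak, use outward targets until $v\ge v_0$. Then use inward targets until $v^4$ is a sufficiently small multiple of the value of $f$ at that peak, and create the next peak. Each phase is finite, and $v$ stays in $(0,2v_0]$. Between consecutive peaks there is an iterate with $\|g_k\|\ge v_0^2/2$.

Let $0=k_0<k_1<\cdots$ be the indices of the peaks. Put $m(0)=0$, and $m(k)=k-k_j$ for $k_j<k\le k_{j+1}$. Then (16) holds, $k-m(k)\to\infty$, and $R_k\ge f_{k_j}>0$ on this range.

If neither $x_k$ nor $x_{k+1}$ is a peak, (18) gives

$$f_{k+1}+\lambda_k\|g_k\|^2\le v_k^4\big(32-200+128+O(\sqrt{v_k})\big)<0<R_k.$$

For $k=k_{j+1}-1$ and $k=k_{j+1}$, the left side is $O(v_k^4)$. This is below $f_{k_j}$ by the choice of the inward phase. Finally, for $k=0$,

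$$\frac{f_0-f_1}{\lambda_0\|g_0\|^2}=\frac{21-|\xi^*|}{42}+O(\sqrt{v_0})>\frac14 .$$

Thus (2) holds at every step. □

## 5. Concluding remarks

Under (A1) and (A2), the parameter $M$ can be removed from the GBB algorithm. For instance, for $2^j\le k<2^{j+1}$ with $j\ge1$, let $R_k$ be the largest function value since iteration $2^{j-1}$. This rule stores two numbers, the maxima over the previous and the current dyadic block. It retains all conclusions of the convergence theorem in [12], and it needs only finitely many line searches, even at singular or nonisolated solutions.

Our constants are very pessimistic, and $r$ depends on the modulus of continuity of the Hessian. We have not estimated when the last line search occurs. We also report no experiments, so we do not claim that a growing memory is faster in practice.

The function in Theorem 4.2 has limited smoothness. We do not know whether a similar example exists among analytic functions.

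## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] J. Barzilai and J. M. Borwein, *Two-point step size gradient methods*, IMA J. Numer. Anal., 8 (1988), pp. 141–148.

[3] O. Burdakov, Y.-H. Dai, and N. Huang, *Stabilized Barzilai–Borwein method*, J. Comput. Math., 37 (2019), pp. 916–936.

[4] C. Cartis, Ph. R. Sampaio, and Ph. L. Toint, *Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization*, Optimization, 64 (2015), pp. 1349–1361.

[5] Y.-H. Dai, *On the nonmonotone line search*, J. Optim. Theory Appl., 112 (2002), pp. 315–330.

[6] Y.-H. Dai and L.-Z. Liao, *R-linear convergence of the Barzilai and Borwein gradient method*, IMA J. Numer. Anal., 22 (2002), pp. 1–10.

[7] A. Damian, E. Nichani, and J. D. Lee, *Self-stabilization: The implicit bias of gradient descent at the edge of stability*, in International Conference on Learning Representations, 2023.

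[8] G. N. Grapiglia and E. W. Sachs, *A generalized worst-case complexity analysis for non-monotone line searches*, Numer. Algorithms, 87 (2021), pp. 779–796.

[9] L. Grippo, F. Lampariello, and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal., 23 (1986), pp. 707–716.

[10] Y. Qian, T. Tao, S. Pan, and H. Qi, *Convergence of ZH-type nonmonotone descent method for Kurdyka–Łojasiewicz optimization problems*, SIAM J. Optim., 35 (2025), pp. 1089–1109.

[11] M. Raydan, *On the Barzilai and Borwein choice of steplength for the gradient method*, IMA J. Numer. Anal., 13 (1993), pp. 321–326.

[12] M. Raydan, *The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem*, SIAM J. Optim., 7 (1997), pp. 26–33.

[13] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, NJ, 1970.

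[14] S. Yang and Y.-X. Yuan, *The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces*, preprint, arXiv:2608.07839, 2026.

[15] S. Yang and Y.-X. Yuan, *Lyapunov functions and R-linear convergence for quadratic Barzilai–Borwein dynamics*, preprint, arXiv:2609.12084, 2026.

[16] H. Zhang and W. W. Hager, *A nonmonotone line search technique and its application to unconstrained optimization*, SIAM J. Optim., 14 (2004), pp. 1043–1056.

[17] *Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization*, preprint, arXiv:2612.26320, 2026.
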